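# Amortized sketch sharing for multi-query estimation: polynomial savings and an uncomputable optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch-based estimate of a join size combines $M$ independent copies of a basic estimator. In the framework of Dobra, Garofalakis, Gehrke and Rastogi, concurrent queries share atomic sketches according to one configuration, which is repeated in every copy. We ask what is possible if the copies are made first and the sharing is decided afterwards. This leaves the distribution of each query's estimate unchanged.

For a family of workloads of $q$ tree-shaped queries, it reduces the number of atomic sketches by a factor $\Omega(q^{1/4})$ compared with the *optimal* repeated configuration. The limiting cost per copy, as $M\to\infty$, is given by a finite linear program if all join graphs are trees without parallel edges, or if all have two vertices. For trees with parallel edges and self-joins, we prove that no algorithm, whatever its running time, approximates this cost within any constant factor, or within any computable factor $n^{o(1)}$ on workloads of size $n$. The proof combines the undecidability of subgroup tests with a parallel-repetition inequality for sketch sharing.

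**Keywords:** Data streaming; Sketches; Multi-query optimization; Amortization; Undecidability

## 1. Introduction

A stream processor can track the size of a join by keeping one counter, called an *atomic sketch*, for each relation in the query. The product of these counters is a noisy estimate, so the processor keeps many independent copies of it. When several queries run together, one counter can often serve more than one of them. Dobra, Garofalakis, Gehrke and Rastogi [1] describe such sharing by coalescing vertices of the queries' join graphs. They identify the correct configurations, called *well-formed*, and prove that finding a smallest one is $\mathcal{NP}$-hard.

Their formulation coalesces first and replicates second, so the $j$th copy of one query shares only with the $j$th copies of the others. The estimator does not require this. A copy of one query could take one counter from the first copy of a second query and another counter from its fifth copy. This paper studies how much that freedom is worth, and whether an optimizer can exploit it fully.

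**Example 1.1.** Take $p$ pairs of streams $R_l,S_l$ with attributes $A_1,A_2,A_3$, and six one-attribute lookup streams common to all pairs. Each pair has three queries. The $i$th joins $R_l$ with $S_l$ on $A_i$, and joins each of the four remaining attributes with its lookup stream.

A sketch of $R_l$ and a sketch of $S_l$ can be used together in the $i$th query only if they have the same random signs on $A_i$ and independent signs elsewhere. The three queries thus need three different pairs of sketches, hence at least four sketches. Repeating the configuration for two copies takes eight.

Instead, place three sketches of $R_l$ and three of $S_l$ alternately around a hexagon, and let the two copies of the $i$th query use the $i$th pair of opposite sides. Section 4 shows that the two copies are still independent. Each pair now needs six sketches, and the lookup streams need at most 18 in total, whatever $p$ is.

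### 1.1. Prior work

Atomic sketches originate with Alon et al. [2,3] and were extended to multi-join queries in [4]. The closest work to ours is [1], together with its later exposition [5]. Subsequent papers combine sketches inside a query optimizer [6], share samples between joins [7], or improve the estimator for a single query [8]. We know of no earlier improvement on the optimal well-formed join graph that keeps the estimator unchanged, and of no study of sharing across copies.

Savings from solving many instances together are familiar in communication complexity [9]. Ours come from Ruzsa–Szemerédi graphs [10–12], which play a similar role in coded caching [13].

Our impossibility result starts from a theorem of Bowen, Chapman, Lubotzky and Vidick [14,15], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [16]. That theorem gives a small, instance-dependent gap for a maximization problem about permutations. We need a large gap for a covering problem, in which the stored sketches need not describe permutations and different queries may use different sketches. To bridge the two, we adapt the method of Dinur and Steurer [17] of tensorizing a quadratic inequality proved by threshold rounding. Encoding group multiplication by triangles is classical (see, e.g., [18]), and our queries resemble the functional and inclusion dependencies of [19].

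### 1.2. Our contributions

We use the cost model of [1], which counts atomic sketches, and give every query the same number $M$ of copies. Our lower bounds concern this model and not arbitrary streaming algorithms. Let $\mathrm{OPT}_M$ be the least number of atomic sketches needed, and let $\sigma=\lim_M \mathrm{OPT}_M/M$. The best repeated configuration costs $M\cdot\mathrm{OPT}_1$.

- *Polynomial savings.* There are workloads of $q$ queries, whose join graphs are trees without parallel edges or self-joins, with $\mathrm{OPT}_1\ge q^{1/4}\sigma/4$. For infinitely many $q$, a saving of $q^{1/4-o(1)}$ already occurs for some $M\le\sqrt q$ (Section 4).
- *Two computable cases.* If all join graphs are trees without parallel edges, or all have two vertices, then $\sigma$ is the value of a finite linear program. In the second case the saving is at most $1+\ln q$ (Section 5).
- *Uncomputability.* For trees of depth two with parallel edges and self-joins, no algorithm approximates $\sigma$ within any computable factor $n^{o(1)}$, where $n$ is the size of the workload. Hence there is no computable bound on the number of copies needed to come within a constant factor of $\sigma$ (Section 6).

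## 2. Streams and atomic sketches

We recall the setting of [1]. A `COUNT` query $Q$ has a connected *join graph* $\mathcal J(Q)$ with a nonempty edge set $E(Q)$. A vertex $v$ is an occurrence of a stream $R(v)$, with a set $\mathcal A(v)$ of join attributes. We call $(R(v),\mathcal A(v))$ the *view* of $v$.

An edge equates attributes of two different vertices. After renaming, each pair $(v,A)$ with $A\in\mathcal A(v)$ is an *end* of exactly one edge. A join on several attributes gives parallel edges. A stream that occurs more than once in a query gives a *self-join*.

A *family* is a collection of four-wise independent uniform signs indexed by attribute values. Different families are independent. An *atomic sketch* is specified by a view $(R,\mathcal A)$ and a family $\xi^A$ for each $A\in\mathcal A$. Its value is
$$\sum_{t\in R}\ \prod_{A\in\mathcal A}\xi^A_{t[A]}.$$

One *copy* of the estimator for $Q$ assigns distinct families to the edges of $\mathcal J(Q)$. Each vertex then *requests* the atomic sketch determined by its view and the families on its edges. The estimate is the product of the requested values. If $\mathcal J(Q)$ has no cycle longer than two, this estimate is unbiased and obeys the variance bound of [1, Theorem 2.2].

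A *workload* $\mathcal Q$ is a set of $q$ queries. Its *size* is the length of an explicit listing of their join graphs. We write $[M]=\{1,\dots,M\}$.

## 3. Sharing across copies: concepts and problem formulation

**Definition 3.1.** An *$M$-plan* for $\mathcal Q$ gives, for every $Q\in\mathcal Q$, an injective map from $E(Q)\times[M]$ to the families. Its *cost* is the number of distinct atomic sketches requested by all copies of all queries. The least cost is $\mathrm{OPT}_M(\mathcal Q)$.

Injectivity is the well-formedness condition of [1], applied to $M$ disjoint copies of $\mathcal J(Q)$ regarded as one query.

**Proposition 3.2.**

(a) *Under any $M$-plan, the $M$ estimates of each query have the same joint distribution as without sharing.*

(b) *$\mathrm{OPT}_1$ is the least number of vertices in a well-formed join graph.*

(c) *The limit $\sigma=\lim_M\mathrm{OPT}_M/M$ exists and equals $\inf_M\mathrm{OPT}_M/M$. Moreover, $\sigma\le\mathrm{OPT}_1\le q\sigma$.*

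**Proof.** (a) All edges in all copies of the query have independent families.

(b) In a coalesced graph, edges that meet at the same attribute of a vertex must have the same family. The graph is well-formed if the resulting equivalence classes contain at most one edge of each query. One family per class then gives a 1-plan in which coalesced vertices request the same sketch. Conversely, given a 1-plan, coalesce the vertices that request the same sketch. Equivalent edges have the same family and so belong to different queries. (We permit coalescing within a query. This can happen only for two vertices joined to each other on all their attributes.)

(c) Combining plans on disjoint sets of families shows that $\mathrm{OPT}_M$ is subadditive, so Fekete's lemma applies. Different copies of one query share no sketch. Hence $\sigma\ge\max_Q\mathrm{OPT}_1(\{Q\})\ge\mathrm{OPT}_1(\mathcal Q)/q$. □

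By (a), a cheaper plan loses nothing in the accuracy of any query.

**Problem statement.** Given $\mathcal Q$, determine the *amortized cost* $\sigma(\mathcal Q)$, and find a plan whose cost per copy is close to it.

## 4. Savings from sharing across copies

We generalize Example 1.1. The workload $\mathcal Q_{d,p}$ has streams $R_l,S_l$ ($l\in[p]$) with attributes $A_1,\dots,A_d$, and one-attribute streams $D_j,D'_j$ ($j\in[d]$). For $l\in[p]$ and $i\in[d]$, query $Q_{l,i}$ joins $R_l.A_i$ with $S_l.A_i$. For every $j\ne i$, it also joins $R_l.A_j$ with $D_j$ and $S_l.A_j$ with $D'_j$. Each join graph is a tree without parallel edges or self-joins.

A matching in a graph is *induced* if no other edge joins two of its vertices. Let $\mathrm{rs}(d,M)$ be the least number of vertices in a bipartite graph whose edges can be partitioned into $d$ induced matchings of size $M$.

**Theorem 4.1.** *For all $d,p,M$,*
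$$p\cdot \mathrm{rs}(d,M)\le \mathrm{OPT}_M(\mathcal Q_{d,p})\le (p+d)\cdot\mathrm{rs}(d,M).$$

**Proof.** Fix an $M$-plan and an index $l$. Form a bipartite graph on the sketches of $R_l$ and $S_l$, with an edge of color $i$ for each copy of $Q_{l,i}$. Color $i$ is a matching of size $M$.

Suppose an edge of color $j\ne i$ has both ends among the vertices of this matching. Those two sketches have the same family on $A_j$. Within the copies of $Q_{l,i}$, this family then lies on an edge to $D_j$ and on an edge to $D'_j$, contradicting injectivity. So the matchings are edge-disjoint and induced. Summing over $l$ gives the lower bound.

Conversely, take a graph attaining $\mathrm{rs}(d,M)$. On attribute $A_j$, give a vertex $v$ the family named $(j,e)$ if $v$ lies on an edge $e$ of the $j$th matching, and the family $(j,v)$ otherwise. For every $l$, the left vertices define sketches of $R_l$ and the right vertices define sketches of $S_l$. The copies of $Q_{l,i}$ use the edges of the $i$th matching.

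That matching is induced, so its $2M$ vertices have distinct families on each $A_j$ with $j\ne i$. We therefore have a plan. Each pair $R_l,S_l$ and each pair $D_j,D'_j$ needs at most $\mathrm{rs}(d,M)$ sketches. □

**Corollary 4.2.** *Let $\mathcal Q=\mathcal Q_{d,d}$, so that $q=d^2$.*

(a) *$\mathrm{OPT}_1\ge 2d^{3/2}$ and $\sigma\le 8d$. Hence $\mathrm{OPT}_1/\sigma\ge q^{1/4}/4$.*

(b) *For infinitely many $d$ there is $M\le d$ with $M\cdot\mathrm{OPT}_1/\mathrm{OPT}_M\ge q^{1/4-o(1)}$.*

**Proof.** (a) A bipartite graph with $d$ edges has at least $2\sqrt d$ vertices, which bounds $\mathrm{OPT}_1$. For $\sigma$ we use the standard hypercube example. Take two copies of $\{0,1\}^d$, and let the $i$th matching join each left vertex $x$ with $x_i=0$ to the right vertex $x+e_i$. Edges of other matchings preserve coordinate $i$, so this matching is induced. Thus $\mathrm{rs}(d,M)\le4M$ for $M=2^{d-1}$.

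(b) Alon, Moitra and Sudakov [11] construct, for arbitrarily large $r$, graphs with $r$ vertices and $\binom r2-o(r^2)$ edges that decompose into induced matchings, each of size $r^{1-o(1)}$. For large $r$ there are at least $d=\lfloor r/2\rfloor$ matchings. Keep $d$ of them and trim them to a common size $M=d^{1-o(1)}\le d$.

Orient the edges arbitrarily, and join a left copy of each tail to a right copy of its head. The matchings remain induced, so $\mathrm{rs}(d,M)\le2r$. Hence $\mathrm{OPT}_M=O(d^2)$, whereas $M\cdot\mathrm{OPT}_1\ge d^{5/2-o(1)}$. □

These plans use at most $d\cdot\mathrm{rs}(d,M)$ families. Charging one further unit for each random seed therefore changes only the constants.

## 5. Computing the amortized cost in two special cases

The linear programs below are finite but large. We make no claim about efficiency.

**Theorem 5.1.** *If every join graph in $\mathcal Q$ is a tree without parallel edges, then $\sigma(\mathcal Q)$ is rational, computable, and equal to $\mathrm{OPT}_M/M$ for some $M$. Self-joins are allowed.*

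**Proof.** We classify sketches and families by the ways they are used.

- A *cluster* $B$ is a nonempty set of vertices of the join graphs, all with the same view.
- A *port* is a pair $(B,A)$, where $A$ is an attribute of that view. It *covers* the ends $(v,A)$ with $v\in B$.
- A *knot* is a nonempty set of ports that cover disjoint sets of ends, such that the covered ends are exactly the ends of a set of edges containing at most one edge per query.

Consider the following program, with a variable $x_B\ge0$ for each cluster and $y_\kappa\ge0$ for each knot:
$$\min\sum_Bx_B\quad\text{subject to}\quad\sum_{B\ni v}x_B=1\ \ \forall v,\qquad\sum_{\kappa\ni(B,A)}y_\kappa=x_B\ \ \forall(B,A).$$

Given an $M$-plan, let $B(s)$ be the set of vertices that request the sketch $s$ in some copy. For a family used by the plan, collect the ports $(B(s),A)$ such that $s$ has this family on $A$. The family lies on at most one edge of one copy of each query. So a covered end determines $s$, and the collected ports are distinct and form a knot. Count the sketches with each cluster and the families with each knot, and divide by $M$. This gives a feasible solution whose value is the cost per copy.

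Conversely, take a rational optimum with common denominator $M$. Create $Mx_B$ sketches with cluster $B$ and $My_\kappa$ families with knot $\kappa$. For each port $(B,A)$, match the sketches with cluster $B$ bijectively to the families whose knots contain the port. This gives every sketch a family on every attribute.

For a query $Q$, form a graph on the pairs $(v,s)$, where $v$ is a vertex of $\mathcal J(Q)$ in the cluster of $s$. If the knot of a family covers an edge of $Q$, join the two pairs matched to that family at the two ends, and label the new edge with the family.

There are $M$ pairs over each $v$, and each has exactly one edge for each attribute. So this graph is an $M$-sheeted cover of $\mathcal J(Q)$, and its edge labels are distinct. A cover of a tree is a disjoint union of copies of the tree. We obtain an $M$-plan of cost at most $M\sum_Bx_B$. □

**Theorem 5.2.** *If every join graph in $\mathcal Q$ has two vertices, then*
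$$\sigma(\mathcal Q)=\min\Big\{\sum_{P\subseteq\mathcal Q}\mathrm{OPT}_1(P)\,x_P:\ x\ge0,\ \sum_{P\ni Q}x_P\ge1\ \ \forall Q\Big\},$$
*and $\mathrm{OPT}_1(\mathcal Q)\le(1+\ln q)\,\sigma(\mathcal Q)$.*

**Proof.** In an $M$-plan, link two sketches if some copy requests both. Linked sketches use the same set of families. So a connected component contains at most one copy of each query, and it is a 1-plan for the set $P$ of queries that it serves. Counting components and dividing by $M$ gives a feasible $x$ of value at most the cost per copy.

Conversely, a rational $x$ is realized by a disjoint union of 1-plans, with surplus copies discarded. The last claim is the bound $1+\ln q$ on the integrality gap of weighted set cover [20]. □

## 6. Uncomputability of the amortized cost

**Theorem 6.1.** *Let $\alpha:\mathbb N\to\mathbb N$ be computable, with $\alpha(n)=n^{o(1)}$. No algorithm, given a workload $\mathcal Q$ of size $n$, always outputs a rational number between $\sigma(\mathcal Q)$ and $\alpha(n)\sigma(\mathcal Q)$. This holds even if every join graph is a tree of depth two, with parallel edges and self-joins allowed.*

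These graphs have no cycle longer than two, so they lie in the class covered by the error guarantee of [1].

*A roadmap.* Section 6.1 states the undecidable problem we use. Section 6.2 encodes its instances by labeled triples and shows that, in a negative instance, any system of matchings has many inconsistencies. Section 6.3 turns this into a quadratic inequality for arbitrary nonnegative functions, and then takes its $k$th power. Section 6.4 builds workloads whose cost is governed by that inequality.

### 6.1. Subgroup tests

A *test* consists of:

- a finite set $K$ of reduced words in a finitely generated free group, which is closed under prefixes and contains $1$, the generators and their inverses;
- a collection $\mathcal P$ of subsets of $K$, each containing $1$.

If the free group acts on the right on a finite set $\Omega$, a point $x$ *passes* when $\mathrm{Fix}(x)=\{w\in K:xw=x\}$ belongs to $\mathcal P$.

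**Theorem 6.2** (Bowen, Chapman, Lubotzky and Vidick [14,15]). *From a Turing machine one can compute a test and a rational $\beta\in(0,1]$ with the following properties. If the machine halts, there is an action on a nonempty finite set in which every point passes. Otherwise, in every action on a finite set $\Omega$, at least $\beta|\Omega|$ points fail.*

This combines [14, Theorem 7.3] with [15, Theorem 1.1]. The tests in [14] apply a randomly chosen challenge to the stabilizer of $x$. Requiring all challenges of positive probability at once, and enlarging $K$, gives the form above. We call the two cases *positive* and *negative*.

### 6.2. Encoding a test by triples

Let $\Sigma=[2|K|]\times\mathcal P$ be the set of *labels*. We write $\mathrm{col}$ and $\mathrm{pat}$ for the two components of a label, or of the label of a labeled element.

There is a *face* $F(u,v)$ whenever $u,v,uv\in K$. For each $w\in K$ there are four *sides*, $E_{01}(w)$, $E_{12}(w)$, $E_{02}(w)$ and $C(w)$. The incidences are:

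- $F(u,v)$ is incident to $E_{01}(u)$, $E_{12}(v)$ and $E_{02}(uv)$;
- $C(w)$ is incident to $F(w,1)$ and $F(1,1)$.

The face $F(u,v)$ is meant to hold the triples $(x,xu,xuv)$. A *type* of $F(u,v)$ is a triple $(\tau_0,\tau_1,\tau_2)\in\Sigma^3$ such that
$$\mathrm{col}(\tau_0)=\mathrm{col}(\tau_1)\iff u\in\mathrm{pat}(\tau_0).$$

Let $U$ be any set whose elements carry labels. A triple $z\in U^3$ is *admissible* for a face if its labels form a type of that face. A *matching* is now a set of triples no two of which agree in any position.

Regard $z$ as a map on $\{0,1,2\}$. For a position $i$, let $z|i$ be its restriction to $\{i\}$. For a side $a$, let $z|a$ be its restriction to:

- $\{i,j\}$, if $a=E_{ij}(w)$;
- $\{0,1\}$, if $a=C(w)$ and $w\in\mathrm{pat}(z_0)$;
- $\{0\}$, if $a=C(w)$ and $w\notin\mathrm{pat}(z_0)$.

A *flag* is a triple $(c,a,i)$ in which the face $c$ is incident to the side $a$, and $i$ is a subscript of $a$ (or $i=0$ if $a=C(w)$). For a flag, $z|a$ determines $z|i$. Let $N$ be the number of flags, and put
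$$\gamma=\frac{\beta}{3N^9},\qquad\lambda=\Big(\frac{\gamma}{40N^3}\Big)^2.$$

**Lemma 6.3.** *Assume the negative case. For each face $c$, let $Z_c$ be a finite matching of admissible triples. Call $(c,z)$, with $z\in Z_c$, defective if there are a face $c'$ and a side $a$ incident to both $c$ and $c'$ such that no $z'\in Z_{c'}$ has $z'|a=z|a$. Then the number $D$ of defective pairs is at least $\gamma\sum_c|Z_c|$.*

**Proof.** Put $\Omega=Z_{F(1,1)}$. If $c$ and $c'$ share a side, then $|Z_c|\le|Z_{c'}|+D$. Each $F(u,v)$ shares a side with $F(u,1)$, which shares a side with $F(1,1)$. Therefore
$$\sum_c|Z_c|\le N(|\Omega|+2D).\tag{1}$$

Join $(c,z)$ and $(c',z')$ when they have the same restriction to a common side. This graph has maximum degree less than $N$. Call $x\in\Omega$ *$r$-clean* if there is no defective pair within distance $r$ of $(F(1,1),x)$. All but at most $N^8D$ elements of $\Omega$ are 8-clean. We construct an action on $\Omega$ in which they all pass.

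*Step 1: partial maps.* For $w\in K$ and $x,y\in\Omega$, write $\pi_w(x)=y$ if
$$(x_0,x_1,y_2)\in Z_{F(1,w)}\quad\text{and}\quad(x_0,y_1,y_2)\in Z_{F(w,1)}.$$
Since all the sets are matchings, $\pi_w$ is a partial injection, and $\pi_1$ is the identity. If $x$ is 2-clean, we can move from it through $E_{01}(1)$ to $F(1,w)$, through $E_{02}(w)$ to $F(w,1)$, and through $E_{12}(1)$ back to $F(1,1)$. So $\pi_w(x)$ is defined and lies within distance 3 of $x$.

*Step 2: composition.* Let $x$ be 5-clean and $u,v,uv\in K$. Put $y=\pi_u(x)$, $y'=\pi_v(y)$ and $y''=\pi_{uv}(x)$. From $(x_0,y_1,y_2)\in Z_{F(u,1)}$, the side $E_{01}(u)$ leads to a triple $(x_0,y_1,t)\in Z_{F(u,v)}$, which is not defective.

Through $E_{12}(v)$, some triple of $Z_{F(1,v)}$ ends in $(y_1,t)$. That matching contains $(y_0,y_1,y'_2)$, so $t=y'_2$. Through $E_{02}(uv)$, some triple of $Z_{F(uv,1)}$ has outer entries $x_0$ and $t$, so $t=y''_2$. Hence $y'=y''$, that is,
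$$\pi_v(\pi_u(x))=\pi_{uv}(x).\tag{2}$$

*Step 3: the action.* For each generator $s$, extend $\pi_s$ to a permutation of $\Omega$. This defines an action of the free group. By (2), $xs^{-1}=\pi_{s^{-1}}(x)$ for every 5-clean $x$. If $x$ is 8-clean, every $\pi_w(x)$ is 5-clean. Induction on prefixes, using (2), then gives $xw=\pi_w(x)$ for all $w\in K$.

*Step 4: fixed points.* Let $x$ be 8-clean, $w\in K$ and $y=xw$. Then $z=(x_0,y_1,y_2)$ is the only triple of $Z_{F(w,1)}$ that starts with $x_0$. If $w\in\mathrm{pat}(x_0)$, the side $C(w)$ forces $y_1=x_1$, so $y=x$. Otherwise, admissibility of $z$ and $x$ gives $\mathrm{col}(y_1)\ne\mathrm{col}(x_0)=\mathrm{col}(x_1)$, so $y\ne x$. Thus $\mathrm{Fix}(x)=\mathrm{pat}(x_0)\in\mathcal P$.

It follows that $\beta|\Omega|\le N^8D$. By (1), $\sum_c|Z_c|\le3N^9D/\beta$. □

### 6.3. A parallel-repetition inequality

For a function $h$ on triples, define $h^a(y)=\sum_{z:\,z|a=y}h(z)$, and define $h^i$ likewise. All functions below are nonnegative and finitely supported, and $\|\cdot\|$ is the $\ell_2$ norm for counting measure.

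**Lemma 6.4.** *Assume the negative case. For each face $c$, let $h_c$ be a function on its admissible triples over a labeled set $U$. For a uniformly random flag $(c,a,i)$,*
$$\mathbb E\,\big\|\mathbb E[h_c^a\mid a]\big\|^2\le(1-\lambda)\,\mathbb E\|h_c^i\|^2.$$

**Proof.** Suppose not. Scale so that $\mathbb E\|h_c^i\|^2=1$, and put $g_a=\mathbb E[h_c^a\mid a]$ and $\eta=N\lambda$. Then
$$\mathbb E\big[\|h_c^i\|^2-\|h_c^a\|^2\big]+\mathbb E\|h_c^a-g_a\|^2=1-\mathbb E\|g_a\|^2<\lambda.$$
Both integrands are nonnegative. So every flag satisfies
$$\|h_c^i\|^2-\|h_c^a\|^2\le\eta,\qquad\|h_c^a-g_a\|^2\le\eta,\qquad\|h_c^i\|^2\le N.\tag{3}$$

We first prune each $h_c$ to a matching. The difference $\|h_c^i\|^2-\|h_c\|^2$ is the sum of $h_c(z)h_c(z')$ over ordered pairs $z\ne z'$ that agree in position $i$. Such a pair differs on one of the two $E$-sides of $c$ that contain $i$. By (3), the difference is at most $2\eta$.

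Let $\bar h_c(z)=h_c(z)$ if $h_c(z)>h_c^i(z|i)/2$ for all three positions $i$, and let $\bar h_c(z)=0$ otherwise. The support of $\bar h_c$ is a matching. Each discarded $z$ satisfies, for some $i$,
$$h_c(z)^2\le h_c(z)\big(h_c^i(z|i)-h_c(z)\big).$$
For fixed $i$, the right side sums over all $z$ to $\|h_c^i\|^2-\|h_c\|^2$. Hence $\|h_c\|^2-\|\bar h_c\|^2\le6\eta$, and
$$\|h_c^i\|^2-\|\bar h_c\|^2\le8\eta.\tag{4}$$

We have $0\le\bar h_c^a\le h_c^a$ and $\|\bar h_c^a\|=\|\bar h_c\|$. So (4) gives $\|h_c^a-\bar h_c^a\|^2\le\|h_c^a\|^2-\|\bar h_c^a\|^2\le8\eta$. Together with (3), this shows that for faces $c,c'$ incident to $a$,
$$\|\bar h_c^a-\bar h_{c'}^a\|\le2(\sqrt8+1)\sqrt\eta\le8\sqrt\eta.$$

For $\theta>0$, let $Z_c(\theta)=\{z:\bar h_c(z)^2>\theta\}$, and let $D(\theta)$ count the defective pairs of these matchings. There are at most $N^2$ triples $(c,a,c')$ with both faces incident to $a$. By Cauchy–Schwarz,
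$$\int_0^\infty D(\theta)\,d\theta\le\sum_{(c,a,c')}\sum_y\big|\bar h_c^a(y)^2-\bar h_{c'}^a(y)^2\big|\le N^2\cdot8\sqrt\eta\cdot2\sqrt N=\frac{2\gamma}5.$$
Some flag has $\|h_c^i\|^2\ge1$, so (4) gives
$$\int_0^\infty\sum_c|Z_c(\theta)|\,d\theta=\sum_c\|\bar h_c\|^2\ge1-8\eta>\frac12.$$
These two bounds contradict Lemma 6.3. □

We now pass to $k$ coordinates. Bold letters denote $k$-tuples, and types and incidence are defined coordinatewise.

A *box* is a pair $(\boldsymbol\rho,\xi)$. Here each $\rho_t$ maps a nonempty set $I_t\subseteq\{0,1,2\}$ to $\Sigma$, and $\xi$ maps $I_1\times\dots\times I_k$ to the families. It is a box *of* $\mathbf c$ if $\boldsymbol\rho$ is a type of $\mathbf c$.

If $I_t=\{0,1,2\}$, we can restrict the box in direction $t$ to a side $a$ or a position $i$: replace $\rho_t$ by $\rho_t|a$ or $\rho_t|i$, and restrict $\xi$ accordingly. Restrictions in different directions commute. For a function $h$ on boxes, $h^{\mathbf a}$ and $h^{\mathbf i}$ are again defined by summing over preimages.

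**Lemma 6.5.** *Assume the negative case. For each $\mathbf c$, let $h_{\mathbf c}$ be a function on the boxes of $\mathbf c$. For $k$ independent uniformly random flags $(c_t,a_t,i_t)$,*
$$\mathbb E\,\big\|\mathbb E[h_{\mathbf c}^{\mathbf a}\mid\mathbf a]\big\|^2\le(1-\lambda)^k\,\mathbb E\|h_{\mathbf c}^{\mathbf i}\|^2.$$

**Proof.** For $0\le j\le k$, put
$$\Phi_j=\mathbb E\,\Big\|\mathbb E\big[h_{\mathbf c}^{(i_1,\dots,i_j,a_{j+1},\dots,a_k)}\ \big|\ c_1,i_1,\dots,c_j,i_j,a_{j+1},\dots,a_k\big]\Big\|^2.$$
The claim is $\Phi_0\le(1-\lambda)^k\Phi_k$, so it suffices to prove $\Phi_{j-1}\le(1-\lambda)\Phi_j$.

Fix $\omega=(c_1,i_1,\dots,c_{j-1},i_{j-1},a_{j+1},\dots,a_k)$. Push $h_{\mathbf c}$ forward under the restrictions that $\omega$ specifies in the directions other than $j$. Let $G_c$ be the expectation of the result, given $\omega$ and $c_j=c$. Since the flags are independent, the contributions of $\omega$ to $\Phi_{j-1}$ and $\Phi_j$ are
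$$\mathbb E\big\|\mathbb E[G_c^a\mid a]\big\|^2\quad\text{and}\quad\mathbb E\|G_c^i\|^2,$$
where $(c,a,i)$ is the $j$th flag and the restrictions are in direction $j$.

Let $U$ be the set of boxes with $|I_j|=1$, each labeled by the single value of $\rho_j$. A box is determined by its slices in direction $j$, and these lie in $U$. This identifies the boxes in the support of $G_c$ with admissible triples, and their restrictions with the restrictions of those triples. Apply Lemma 6.4 and average over $\omega$. □

### 6.4. The workloads

Let $L=|\Sigma|^{3k}$, which bounds the number of types of any $\mathbf c$. A *profile* $\mu$ assigns an integer $\mu(\mathbf c,\boldsymbol\tau)\ge0$ to each type $\boldsymbol\tau$ of each $\mathbf c$, with $\sum_{\boldsymbol\tau}\mu(\mathbf c,\boldsymbol\tau)=L$ for every $\mathbf c$. There are finitely many profiles.

For a $k$-tuple $\varphi$ of flags, let $\mathbf c(\varphi)$ and $\mathbf a(\varphi)$ be its faces and sides. The workload $\mathcal Q(k,\mu)$ uses three kinds of streams:

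- $R[\varphi,\boldsymbol\tau]$, for each $\varphi$ and each type $\boldsymbol\tau$ of $\mathbf c(\varphi)$, with attribute set $\{0,1,2\}^k$;
- $S[\varphi,\boldsymbol\rho]$, for each $\varphi$ and each $\boldsymbol\rho$, with attribute set $I_1\times\dots\times I_k$;
- a *hub* $H[\mathbf c,\mathbf a]$, for each incident pair $(\mathbf c,\mathbf a)$.

For fixed $\varphi$, an atomic sketch of one of the streams $R[\varphi,\cdot]$ or $S[\varphi,\cdot]$ is specified exactly by a box.

There is a query $Q[\varphi,\psi]$ whenever $\mathbf c=\mathbf c(\varphi)$ is incident to $\mathbf a=\mathbf a(\psi)$. It has one occurrence of $H[\mathbf c,\mathbf a]$ and $L$ *arms*, of which $\mu(\mathbf c,\boldsymbol\tau)$ have type $\boldsymbol\tau$. An arm of type $\boldsymbol\tau$ consists of an occurrence of $R[\varphi,\boldsymbol\tau]$ and an occurrence of $S[\psi,\boldsymbol\tau|\mathbf a]$.

Within an arm, each attribute of $S$ is joined to the attribute of $R$ with the same name. Each remaining attribute of $R$ is joined to its own attribute of the hub. The hub's attributes are indexed by these (arm, attribute) pairs, which depend only on $(\mathbf c,\mathbf a)$. Since $S$ has between 1 and $2^k$ attributes, the join graph is a tree of depth two with parallel edges.

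There are at most $N^{2k}$ queries, each with $3^kL$ edges. So the workload has size at most $b^k$, for an integer $b$ computable from the test.

**Lemma 6.6.** *In the positive case, for every $k$ some profile $\mu$ satisfies $\sigma(\mathcal Q(k,\mu))\le4N^kL$.*

**Proof.** Take an action on $\Omega$ in which every point passes. By taking disjoint copies, we may assume that $M=|\Omega|^k/(2L)$ is an integer. The graph joining $x$ to $xw\ne x$, for $w\in K$, has maximum degree less than $2|K|$. Color it properly with $2|K|$ colors, and label $x$ by its color and $\mathrm{Fix}(x)$.

For $c=F(u,v)$, the set $Z_c=\{(x,xu,xuv):x\in\Omega\}$ is a matching of admissible triples. For each side $a$, the set $Z_a=\{z|a:z\in Z_c\}$ has $|\Omega|$ elements and is the same for all faces $c$ incident to $a$. For $E_{ij}(w)$ it consists of the pairs $(x,xw)$. For $C(w)$ it consists of the pairs $(x,x)$ with $xw=x$ and the singletons $(x)$ with $xw\ne x$.

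Name the families by the elements of $\Omega^k\times\{0,1,2\}^k$. A $k$-tuple $(z^1,\dots,z^k)$ of triples, or of restricted triples, defines a box: $\rho_t$ lists the labels of $z^t$, and
$$\xi(\mathbf i)=\big((z^1_{i_1},\dots,z^k_{i_k}),\ \mathbf i\big).$$
This construction commutes with restriction. Since each $Z_c$ is a matching, no family occurs twice among the $2LM$ boxes that come from $\prod_tZ_{c_t}$.

Let $\nu(\mathbf c,\boldsymbol\tau)$ of these boxes have type $\boldsymbol\tau$. Then $\sum_{\boldsymbol\tau}\lfloor\nu(\mathbf c,\boldsymbol\tau)/M\rfloor\ge2L-L=L$, so there is a profile with $M\mu\le\nu$. For each $\mathbf c$, assign distinct boxes of the appropriate types to the $LM$ arms of the $M$ copies. Use the same assignment in every query with faces $\mathbf c$. Every edge has exactly one end at an $R$-vertex, so this defines an $M$-plan.

For each of the $N^k$ tuples $\varphi$, the streams $R[\varphi,\cdot]$ need $LM$ sketches in total. The sketches of the streams $S[\varphi,\cdot]$ all come from $\prod_tZ_{a_t}$, where $\mathbf a=\mathbf a(\varphi)$, so there are at most $2LM$ of them. Each of the at most $N^k$ hubs needs $M$ sketches. The total is at most $4N^kLM$. □

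**Lemma 6.7.** *In the negative case, $\sigma(\mathcal Q(k,\mu))\ge(1-\lambda)^{-k/3}N^kL$ for every $k$ and every profile $\mu$.*

**Proof.** Fix any $M$-plan and put $m=LM$. For each $\mathbf c$, choose $\varphi$ with $\mathbf c(\varphi)=\mathbf c$ so that the streams $R[\varphi,\cdot]$ have the fewest sketches in total. Let $\mathcal X_{\mathbf c}$ be the set of these sketches, viewed as boxes. For each $\mathbf a$, choose $\psi$ and $\mathcal Y_{\mathbf a}$ in the same way from the streams $S[\psi,\cdot]$. With expectations over $k$ independent flags, the plan costs at least
$$N^k\big(\mathbb E|\mathcal X_{\mathbf c}|+\mathbb E|\mathcal Y_{\mathbf a}|\big).\tag{5}$$

For incident $\mathbf c$ and $\mathbf a$, consider the query $Q[\varphi,\psi]$ given by these choices. Its copies request a set $\mathcal B_{\mathbf c,\mathbf a}\subseteq\mathcal X_{\mathbf c}$ of $m$ boxes with pairwise disjoint families. Their restrictions to $\mathbf a$ lie in $\mathcal Y_{\mathbf a}$. Define
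$$h_{\mathbf c}=\mathbb E[\mathbf 1_{\mathcal B_{\mathbf c,\mathbf a}}\mid\mathbf c],\qquad g_{\mathbf a}=\mathbb E[h_{\mathbf c}^{\mathbf a}\mid\mathbf a].$$

The function $h_{\mathbf c}$ has total mass $m$ and is supported on $\mathcal X_{\mathbf c}$. Distinct boxes of $\mathcal B_{\mathbf c,\mathbf a}$ have distinct restrictions to any $\mathbf i$, so $h_{\mathbf c}^{\mathbf i}\le1$ pointwise. Hence $\|h_{\mathbf c}^{\mathbf i}\|^2\le m$, and Lemma 6.5 gives $\mathbb E\|g_{\mathbf a}\|^2\le(1-\lambda)^km$.

On the other hand,
$$\mathbb E\sum_{y\in\mathcal Y_{\mathbf a}}g_{\mathbf a}(y)=\mathbb E\sum_{y\in\mathcal Y_{\mathbf a}}h_{\mathbf c}^{\mathbf a}(y)\ge\mathbb E\sum_{z\in\mathcal B_{\mathbf c,\mathbf a}}h_{\mathbf c}(z)=\mathbb E\|h_{\mathbf c}\|^2\ge\frac{m^2}{\mathbb E|\mathcal X_{\mathbf c}|}.$$
The last step uses Cauchy–Schwarz and Jensen's inequality. By Cauchy–Schwarz again, the left side is at most $\big(\mathbb E|\mathcal Y_{\mathbf a}|\cdot(1-\lambda)^km\big)^{1/2}$. Therefore
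$$\big(\mathbb E|\mathcal X_{\mathbf c}|\big)^2\cdot\mathbb E|\mathcal Y_{\mathbf a}|\ge(1-\lambda)^{-k}m^3.$$
One of the two expectations in (5) is thus at least $(1-\lambda)^{-k/3}LM$. □

**Proof of Theorem 6.1.** Suppose such an algorithm exists. Replacing $\alpha(n)$ by $\max_{n'\le n}\alpha(n')$, we may assume that $\alpha$ is nondecreasing. Given a Turing machine, compute its test and the numbers $N$, $\lambda$ and $b$. Search for $k$ with
$$(1-\lambda)^{-k/3}>4\alpha(b^k).$$
The search ends because $\alpha(b^k)=2^{o(k)}$.

Run the algorithm on $\mathcal Q(k,\mu)$ for each of the finitely many profiles $\mu$. If the machine halts, Lemma 6.6 shows that some output is at most $4\alpha(b^k)N^kL$. If it does not halt, Lemma 6.7 shows that every output is larger. This decides the halting problem, a contradiction. □

For a given $M$, exhaustive search computes $\mathrm{OPT}_M$. What cannot be predicted is how many copies are needed before the savings appear.

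**Corollary 6.8.** *For every constant $C$ and every computable $T:\mathbb N\to\mathbb N$, there is a workload of the form in Theorem 6.1, of some size $n$, such that $\mathrm{OPT}_M/M>C\sigma$ for all $M\le T(n)$.*

**Proof.** Otherwise $\min_{M\le T(n)}\mathrm{OPT}_M/M$ would be a computable approximation of $\sigma$ within a factor $C$. □

## 7. Concluding remarks

Letting different copies share differently can save a polynomial factor over the best well-formed join graph, with no change to any query's estimator. The limit of these savings is computable for trees without parallel edges and for two-vertex queries. It cannot even be approximated for trees with parallel edges and self-joins. The factor $n^{o(1)}$ in Theorem 6.1 cannot be raised to $n$, since $\mathrm{OPT}_1$ is computable and lies within a factor $q$ of $\sigma$.

Three questions remain open. Our reduction uses self-joins, and we do not know whether $\sigma$ is computable without them. The largest possible ratio $\mathrm{OPT}_1/\sigma$ lies between $\Omega(q^{1/4})$ and $q$, and we have not determined it. Finally, our results are worst-case statements, and we have not measured the savings on benchmark workloads.
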